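\documentclass[a4paper]{IEEEtran}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage[space]{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\M}{\set{M}}
\newcommand{\Pe}{{\mathsf{P}_\text{e}}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}
\title{A Counting Proof of the Common-Demand Capacity-Memory Region of Erasure Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider a memoryless erasure broadcast channel whose receivers have caches and all demand the same message. Timo and Wigger determined the capacity-memory region of this system, that is, the closure of the set of achievable rate-memory tuples. We give a short, self-contained proof of their theorem for arbitrary message rates, cache sizes and erasure probabilities. Achievability is a union bound, and the converse counts the libraries that one receiver can output. The proof uses no information measure and no earlier coding theorem.
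\end{abstract}


\section{Introduction}

Suppose that a transmitter holds a library of messages, and that a group of receivers will later ask for one of them, the same one for everybody. Before the demand is known, the transmitter fills a \emph{cache} at each receiver. Afterwards it broadcasts packets, and each receiver loses some of them. How large must the caches be?

Timo and Wigger answered this question in~\cite[Thm.~3]{TW}. For achievability, they cache part of every message, broadcast a random codeword, and appeal to Tuncel's theorem on broadcasting with side information~\cite{Tuncel} for the error analysis. For the converse, they divide each cache among the messages by means of mutual informations. One chain of entropy inequalities shows that the shares fit in the cache. A second chain bounds each rate, using Fano's inequality, single-letterisation and the capacity of the erasure channel. Saeedi Bidokhti, Wigger and Timo later extended the result to general discrete memoryless broadcast channels~\cite[Thm.~13]{SWT}. Both papers also give schemes for arbitrary demands, which we do not revisit.

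The contribution of this paper is a proof of~\cite[Thm.~3]{TW} that needs only counting, the union bound and Chebyshev's inequality:
\begin{itemize}
\item the converse is a single count, which replaces both entropy chains and does not divide the cache among the messages; and
\item achievability is a count of the wrong messages that agree with a cache, which replaces Tuncel's theorem.
\end{itemize}

To see the idea of the converse, regard the library as a random point in a box with one axis per message. Fix a receiver's cache content and its erasures, and suppose that $B$ bits get through. Whichever message is demanded, the receiver can give at most $2^B$ different answers. Its answers to all the demands therefore lie in a smaller box, no side of which exceeds $2^B$. There is one small box for each cache content, and together they must cover most of the large box. Comparing volumes gives the exact region.

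The ingredients have well-known origins. Our coding scheme is that of~\cite{TW}, with residues in place of leading bits. The direct analysis of erasure channels by random coding and counting goes back to Elias~\cite{Elias}; see~\cite{PPV} for finite-blocklength bounds and~\cite{CS250} for a classroom treatment. Xu~\cite{Xu} counts a decoder's possible outputs to prove a strong converse in a different model with a cache and erasures. Testing one cache against several deliveries is the idea behind the cut-set bound of Maddah-Ali and Niesen~\cite[Sec.~VI]{MN}; see also~\cite[App.~A]{NM} for a single cache. What we add is the observation that, when all deliveries are given the same erasures, one count settles the converse for the whole region.


\section{Problem Definition}

We use the model of~\cite{TW} with a common demand.\footnote{In~\cite{TW}, $2^{nR_d}$ is assumed to be an integer; we round down instead. The cache constraint is misprinted there as $\log|\set{Z}_k| \leq 2^{n\M_k}$. Our~\eqref{eq:cache} is the constraint used in the proofs of~\cite{TW}.} Throughout, $k \in \{1,\ldots,K\}$ indexes receivers, $d \in \{1,\ldots,D\}$ indexes messages, and $a^+ := \max\{a,0\}$. Rounding is handled by the inequality $\lfloor a \rfloor \geq a/2$ for $a \geq 1$.

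\subsection{Message library and caching phase}

At blocklength $n$, the library $\mathbf{W} = (W_1,\ldots,W_D)$ consists of independent messages. Message $W_d$ has rate $R_d \geq 0$ and is uniform on
\begin{equation*}
\{0,1,\ldots,N_d-1\}, \qquad N_d := \lfloor 2^{nR_d} \rfloor.
\end{equation*}
Receiver~$k$ has a cache of size $\M_k \geq 0$. It stores an arbitrary function $Z_k = g_k(\mathbf{W})$ of the library, with values in a set $\set{Z}_k$ satisfying
\begin{equation}\label{eq:cache}
|\set{Z}_k| \leq 2^{n\M_k}.
\end{equation}

\subsection{Erasure broadcast channel model}

The channel input $X^n$ consists of $n$ packets of $F$ bits each. Receiver~$k$'s output $Y_k^n$ equals $X^n$ on a random set of positions $S_k \subseteq \{1,\ldots,n\}$, and it equals the erasure symbol $\Delta$ elsewhere. Each position is erased independently with probability $\delta_k \in [0,1]$, and $S_k$ is independent of the library and the input. We assume nothing about the dependence between different receivers.

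Let $B_k := F|S_k|$ be the number of bits that reach receiver~$k$, and let
\begin{equation*}
C_k := (1-\delta_k)F.
\end{equation*}
Then $B_k$ has mean $nC_k$ and variance at most $nF^2/4$. For every $\gamma > 0$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr\big[\,|B_k - nC_k| > n\gamma\,\big] \leq \eta_n := \frac{F^2}{4n\gamma^2}.
\end{equation}

\subsection{Delivery phase}

When the common demand is $d$, the transmitter sends $X^n = f_d(\mathbf{W})$, which may depend on the entire library. Receiver~$k$ forms the estimate
\begin{equation*}
\hat{W}_{k,d} := \varphi_{k,d}(Y_k^n, Z_k) \in \{0,1,\ldots,N_d-1\}.
\end{equation*}
A \emph{code} is a choice of all the maps $g_k$, $f_d$ and $\varphi_{k,d}$.

\subsection{Achievable rate-memory tuples}

Let $\Pe$ be the probability that $\hat{W}_{k,d} \neq W_d$ for some $k$ and some $d$. A tuple $(R_1,\ldots,R_D,\M_1,\ldots,\M_K)$ is \emph{achievable} if, for every $\epsilon > 0$, there are codes of arbitrarily large blocklength with $\Pe \leq \epsilon$.

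Write $p_{k,d} := \Pr[\hat{W}_{k,d} \neq W_d]$. Whatever the joint law of the erasures under different demands,
\begin{equation}\label{eq:Pe}
\max_{k,d}\, p_{k,d} \leq \Pe \leq \sum_{k,d} p_{k,d}.
\end{equation}
Achievability thus means that all the $p_{k,d}$ can be made small at once.

\begin{definition}[{\cite[Def.~1]{TW}}]
The closure of the set of achievable tuples is called the \emph{capacity-memory region} and is denoted by $\set{C}$.
\end{definition}


\section{Motivating Examples}

Two examples with $K=1$ show the count at work. Neither is needed for the proof.

\subsection{A long message and a short message}

Let $\delta_1 = 0$, $F = 2$ and $(R_1,R_2) = (6,1)$. The libraries form a $2^{6n} \times 2^{n}$ rectangle. With a given cache content, the receiver can output at most $2^{2n}$ values of $W_1$. It can output at most $2^n$ values of $W_2$, because there are no others. One cache content therefore serves at most $2^{3n}$ of the $2^{7n}$ libraries, and we need $\M_1 \geq 4$. Caching $4n$ bits of $W_1$ meets this bound.

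\subsection{A point on the boundary}\label{sec:boundary}

Let $D = F = 1$, $\delta_1 = 1/2$, $\M_1 = 0$ and $R_1 = C_1 = 1/2$. Given $S_1$, the receiver can output at most $2^{B_1}$ of the $N_1 \geq 2^{n/2-1}$ equally likely messages. It therefore errs with conditional probability at least $1/2$ whenever $B_1 \leq n/2 - 2$. The probability of this event tends to $1/2$, because $B_1$ is symmetric about $n/2$ and its largest point mass tends to $0$. Hence $\liminf \Pe \geq 1/4$ for every sequence of codes, and this tuple is not achievable.


\section{Single Common Demand}

\subsection{Result}

\begin{theorem}[{Timo and Wigger~\cite[Thm.~3]{TW}}]\label{thm:common}
For the erasure broadcast channel with a common demand, and any nonnegative tuple $(R_1,\ldots,R_D,\M_1,\ldots,\M_K)$, the following are equivalent.
\begin{enumerate}
\item[(a)] The tuple belongs to $\set{C}$.
\item[(b)] There are numbers $\M_{k,d} \geq 0$ with $\sum_{d} \M_{k,d} \leq \M_k$ for every $k$, and
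\begin{equation}\label{eq:alloc}
R_d \leq \min_{k}\, (C_k + \M_{k,d}) \quad \text{for every } d.
\end{equation}
\item[(c)] For every $k$,
\begin{equation}\label{eq:region}
\sum_{d=1}^D (R_d - C_k)^+ \leq \M_k.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
To obtain (b) from (c), take $\M_{k,d} = (R_d - C_k)^+$. Section~\ref{sec:ach} shows that (b) implies (a), and Section~\ref{sec:con} shows that (a) implies (c).
\end{IEEEproof}

The result of~\cite{TW} is the equivalence of (a) and (b). It is announced there as a characterisation of $\set{C}$, although the theorem's wording has ``achievable'' in place of (a). The closure cannot be dropped, since the tuple in Section~\ref{sec:boundary} satisfies~(b).

\subsection{Proof of achievability}\label{sec:ach}

Assume (b) and fix $\gamma > 0$. We show that the rates $(R_d - 2\gamma)^+$ are achievable with the given cache sizes; letting $\gamma \to 0$ then proves (a). At these rates, the message sets have sizes $N_d = \lfloor 2^{n(R_d-2\gamma)^+} \rfloor$, so
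\begin{equation*}
N_d - 1 \leq 2^{n(R_d - 2\gamma)}.
\end{equation*}
(The left side is zero if $R_d \leq 2\gamma$.)

\textit{Caching phase:}
Let $m_{k,d} := \lfloor 2^{n\M_{k,d}} \rfloor$. Receiver~$k$ stores $W_d \bmod m_{k,d}$ for every $d$. Its cache takes at most $\prod_d m_{k,d} \leq 2^{n\M_k}$ values, as required.

\textit{Delivery phase:}
Give each value of each message an independent, uniformly random codeword of $nF$ bits. On demand $d$, send the codeword of $W_d$. Receiver~$k$ outputs the smallest value of message $d$ that has the cached residue and whose codeword agrees with the unerased packets.

\textit{Achievable rate-memory tuples:}
Values with the same residue are spaced $m_{k,d}$ apart. By~\eqref{eq:alloc}, the number of wrong values with the cached residue is therefore at most
\begin{equation*}
\frac{N_d - 1}{m_{k,d}} \leq 2^{1 + n(R_d - 2\gamma - \M_{k,d})} \leq 2^{1 + n(C_k - 2\gamma)}.
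\end{equation*}
Given $W_d$ and $S_k$, the codeword of each such value agrees with the unerased packets with probability $2^{-B_k}$. By~\eqref{eq:cheb}, we have $B_k \geq n(C_k - \gamma)$ except with probability at most $\eta_n$. The union bound thus gives, on average over the codewords,
\begin{equation*}
\mathbb{E}[p_{k,d}] \leq \eta_n + 2^{1 - n\gamma}.
\end{equation*}
Some choice of codewords therefore has $\sum_{k,d} p_{k,d} \leq KD(\eta_n + 2^{1-n\gamma})$, and $\Pe \to 0$ by~\eqref{eq:Pe}. \hfill$\blacksquare$

\subsection{Proof of converse}\label{sec:con}

Fix any code and a receiver~$k$. Run all $D$ deliveries with the same library and the same set $S_k$. This changes none of the probabilities $p_{k,d}$. Let $\hat{\mathbf{W}} := (\hat{W}_{k,1},\ldots,\hat{W}_{k,D})$.

Condition on $S_k$. For each cache content, the decoder $\varphi_{k,d}$ has at most $2^{B_k}$ possible inputs, and so at most $\min\{N_d, 2^{B_k}\}$ possible outputs. Hence $\hat{\mathbf{W}}$ lies in a fixed set of at most $2^{n\M_k} \prod_d \min\{N_d, 2^{B_k}\}$ points. The library is still uniform on $\prod_d N_d$ points, so
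\begin{equation}\label{eq:count}
\Pr[\hat{\mathbf{W}} = \mathbf{W} \mid S_k]
\leq 2^{n\M_k} \prod_{d=1}^D \min\Big\{1, \frac{2^{B_k}}{N_d}\Big\}.
\end{equation}

Suppose that~\eqref{eq:region} fails for this $k$, and choose $\gamma > 0$ so small that
\begin{equation*}
\theta := \sum_{d=1}^D (R_d - C_k - \gamma)^+ - \M_k > 0.
\end{equation*}
When $B_k \leq n(C_k + \gamma)$, the $d$-th factor of the product in~\eqref{eq:count} is at most $2^{1 - n(R_d - C_k - \gamma)^+}$. The union bound and~\eqref{eq:cheb} now give
\begin{equation}\label{eq:strong}
1 - \sum_{d=1}^D p_{k,d} \leq \Pr[\hat{\mathbf{W}} = \mathbf{W}] \leq \eta_n + 2^{D - n\theta}.
\end{equation}
The right side does not depend on the code and tends to $0$, so the tuple is not achievable, by~\eqref{eq:Pe}. Thus every achievable tuple satisfies (c). Since (c) defines a closed set, every tuple in $\set{C}$ satisfies it too. \hfill$\blacksquare$

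\subsection{Discussion}

The closure matters only on the boundary. If~\eqref{eq:alloc} is strict for every $d$, we can apply Section~\ref{sec:ach} to the rates $R_d + 2\gamma$ for a small $\gamma$, and the tuple itself is achievable.

Inequality~\eqref{eq:strong} also says more than the converse in~\cite{TW}. If $\Pe$ is evaluated with the same erasures for every demand, then $\Pe \to 1$ for every tuple outside $\set{C}$ and every sequence of codes.

Both halves of the proof rely on the fact that, given its erasures, a receiver sees $B_k$ bits without noise. The argument is therefore specific to erasure channels, the setting of~\cite{TW}, and it does not cover the more general channels of~\cite[Thm.~13]{SWT}.


\end{document}
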